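# Exponential Lower Bounds for Exact Filtering in Fixed Conditional Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article proves that the exponential cost imposed by a strong root cannot be avoided, even when the model is fixed in advance. We consider a time-invariant linear Gaussian state space model of any dimension, with an invertible transition matrix and with process noise that reaches a scalar observation. The observation variance switches between two or more positive values, and every switching sequence has positive probability.

For every such model, exact computation of the likelihood, the filtered signal, or the current outlier probability from $n$ observations takes exponentially many real operations. An operation may be any smooth function of up to a small constant times $n$ arguments, and precomputation is free. No complexity hypothesis is used and no genericity of the parameters is assumed. For the likelihood, a corresponding bound is proved when the switch acts on a scalar shock in the state equation. Approximate computation is not covered.

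**Key words:** Algebraic complexity, Bayesian networks, CG distributions, expander graphs, strong junction trees, switching Kalman filters.

## 1 Introduction

Probabilities, means and variances in Bayesian networks with conditional Gaussian (CG) distributions can be found exactly by the schemes of Lauritzen (1992) and Lauritzen and Jensen (1999). Both need a junction tree with a strong root. In a time series with an $m$-valued switch at each of $n$ time points, this puts all the switches in one clique, whose table has $m^n$ entries. The calculation is then the bank of Kalman filters of Ackerson and Fu (1970).

Much work starts from the belief that this growth is inevitable, and therefore merges or prunes the table (Harrison and Stevens 1976; Blom and Bar-Shalom 1988; Agrawal and Dellaert 2026). Counting mixture components does not justify the belief. A product of $n$ univariate mixtures also has $m^n$ components, and it is evaluated in linear time.

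The closest earlier result is that of Lerner and Parr (2001), who showed that inference in CG polytrees is NP-hard, even approximately. Their instances are encoded in the parameters of the network, so the result does not concern any one fixed model, and it gives a lower bound only under a complexity hypothesis. In filtering theory there are unconditional results, such as that of Hazewinkel *et al.* (1983) for the cubic sensor. These exclude recursions of fixed dimension, but not algorithms that store the data and run in polynomial time.

We prove an unconditional exponential lower bound for each individual model satisfying conditions (C1)–(C3) below. The algorithm must be exact as a function of the real observations, and may use arbitrary smooth operations with up to a small multiple of $n$ arguments. The bound applies, for example, to a standard Gaussian random walk observed with noise whose variance is 1 or 2 according to a fair coin.

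Algebraic independence, which yields explicit lower bounds in other settings (Jia and Wolf 2022), is not sufficient here. If the parameters are rational, all $m^n$ exponentials in the likelihood are monomials in at most $n(n+1)/2$ others. We use the denominators of the concentration matrices instead. Modulo a prime $p$, a stretch of $O(\log p)$ switches can imitate a single observation of arbitrary precision. Exponentially many different primes therefore occur in these denominators, and we show that this is incompatible with a short program.

Several ingredients are borrowed. Constraining a superposition by counting derivatives goes back to Hilbert and to Ostrowski (1920); see Filom *et al.* (2020) for networks. Counting independent products is the method of Shoup and Smolensky (1997), in the tradition of Strassen (1974). The symplectic form of the variance recursion is classical (Bougerol 1993). Expansion was applied to prime divisors along group orbits by Bourgain *et al.* (2010), and we rely on the expansion theorem of Salehi Golsefidy and Varjú (2012).

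## 2 Models and programs

### 2.1 Switching observation noise

Let the state $X_t\in\mathbb R^d$, the signal $Z_t$ and the observation $Y_t$ satisfy

$$X_{t+1}=AX_t+\varepsilon_t,\qquad Z_t=c^\top X_t,\qquad Y_t=Z_t+\sqrt{r(I_t)}\,\eta_t. \tag{1}$$

Here $X_1\sim\mathcal N_d(0,P_1)$, the $\varepsilon_t\sim\mathcal N_d(0,Q)$, the $\eta_t\sim\mathcal N_1(0,1)$ and the vector of switches $(I_1,\dots,I_n)$ are independent. The matrices $P_1$ and $Q$ may be singular. The switches have distribution $\pi$ on the *configurations* $i\in\{1,\dots,m\}^n$, and we also write $r_a$ for $r(a)$. We assume:

- **(C1)** $m\ge2$, $0<r_1<\dots<r_m$, and $\pi(i)>0$ for all $i$;
- **(C2)** $A$ is invertible;
- **(C3)** $Q(A^\top)^lc\neq0$ for some $l\ge0$.

Condition (C3) says that the process noise eventually affects the signal.

Let $C$ be the covariance matrix of $(Z_1,\dots,Z_n)$. Given the configuration $i$, the observations have covariance and concentration matrices

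$$\Sigma_i=C+\operatorname{diag}\{r(i_1),\dots,r(i_n)\},\qquad K_i=\Sigma_i^{-1}.$$

The likelihood is $f=\sum_if_i$, where $f_i(y)$ is a positive constant times $\exp(-y^\top K_iy/2)$.

### 2.2 Programs

A *program* of length $s$ and arity $\rho$ on a nonempty open set $\Omega\subseteq\mathbb R^n$ starts from $y_1,\dots,y_n$ and performs $s$ operations. Each operation applies an infinitely differentiable real function to at most $\rho$ inputs or earlier results. This function need only be defined near the values it receives. The last result is the output.

Arithmetic, square roots, exponentials and special functions are thus allowed. The operations may depend in any way on $n$ and on the model, so initialization costs nothing.

Branching on signs does not help. A continuous function on an open set either vanishes identically or has a constant nonzero sign on a smaller open set. An algorithm that takes at most $s$ steps throughout $\Omega$ therefore executes a single program on some nonempty open subset.

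### 2.3 The lower bound

**Theorem 1** *Assume (C1)–(C3). There are positive constants $\kappa,\delta,n_0$, depending only on $(A,Q,P_1,c,r)$, such that the following holds for $n\ge n_0$. Any program of arity at most $\delta n$ that computes one of*

$$f(y),\qquad P(I_n=m\mid Y=y),\qquad E(Z_n\mid Y=y)$$

*exactly on a nonempty open set has length at least $e^{\kappa n}$.*

For Markov switching the bank of Kalman filters uses $O(m^n)$ ordinary operations, so the complexity is then $2^{\Theta(n)}$. The restriction on arity is optimal up to the constant, since one operation of arity $n$ suffices.

In particular, no propagation scheme with smooth updates on cliques and messages of bounded dimension can be exact in subexponentially many steps, however its potentials are represented. Also, a recursive filter with smooth updates and a smooth read-out needs a statistic of dimension proportional to $n$. Otherwise it would be a program of arity at most $\delta n$ and length $O(n^2)$.

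The proof occupies Sections 3–5.

## 3 Derivatives

### 3.1 Derivatives of a program

By an *operator* we mean a linear differential operator in $y$ with polynomial coefficients.

**Lemma 1** *Let $R$ be analytic on $\mathbb R^n$ and computed on $\Omega$ by a program of length $s\ge1$ and arity $\rho$. Let $a$ be a polynomial and $D_1,\dots,D_N$ operators of order at most $k$, where $k\ge1$. If the $2^N$ products*

$$\prod_{l\in J}D_l(R-a),\qquad J\subseteq\{1,\dots,N\},$$

*are linearly independent over $\mathbb R[y]$, then*

$$N\le s\binom{k+\rho}{\rho}\log_2(Nks+1). \tag{2}$$

*Proof.* Take every partial derivative of order at most $k$ of every operation, and evaluate it at the arguments which that operation receives. This gives functions $z_1,\dots,z_S$ on $\Omega$, where $S\le s\binom{k+\rho}{\rho}$. One of them is $R$.

By the chain rule, a first derivative of the $l$th result is a polynomial of degree at most $l$ in the first derivatives of the operations. Each further differentiation raises the degree by less than $s$. Hence every $\partial^\alpha R$ with $|\alpha|\le k$ is a polynomial in $z$ of degree at most $ks$.

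The products are therefore polynomials in $z$ of degree at most $Nks$ with coefficients in $\mathbb R[y]$. Such polynomials form a free module of rank at most $(Nks+1)^S$. If $2^N$ exceeded this number, the products would satisfy a nontrivial linear relation over $\mathbb R[y]$ on $\Omega$, and by analyticity everywhere. $\square$

### 3.2 Isolating a component

Although the mixture has $m^n$ components, each can be extracted by an operator of order $O(n)$.

**Lemma 2** *Let $\mathcal I$ be a set of configurations and let $h_j$, $j\in\mathcal I$, be nonzero polynomials. There are a nonzero polynomial $\chi$ and operators $D_i$ of order at most $k=(m-1)n$ such that, for $i,j\in\mathcal I$,*

$$D_i(h_if_i)=\chi f_i,\qquad D_i(h_jf_j)=0\quad\text{if }j\ne i.$$

*Proof.* Choose $y^0$ so that no coordinate of any vector $\xi_j=K_jy^0$ vanishes. Since $\Sigma_j\xi_j=y^0$, the polynomial

$$\xi\mapsto\prod_{t=1}^n\prod_{a\ne i_t}(y^0-C\xi-r_a\xi)_t$$

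takes the value $\prod_t\prod_{a\ne i_t}\{r(j_t)-r_a\}\xi_{j,t}$ at $\xi_j$. This is nonzero exactly when $j=i$. The polynomial has degree at most $k$, so the matrix $(\xi_j^\alpha)$, with rows $|\alpha|\le k$ and columns $j\in\mathcal I$, has full column rank. Select rows forming a nonsingular square submatrix.

Write $\partial^\alpha(h_jf_j)=h_{\alpha j}f_j$. The polynomial $h_{\alpha j}$ has leading homogeneous part $\bar h_j\cdot(-K_jy)^\alpha$, where $\bar h_j$ is the leading part of $h_j$. Let $\chi=\det(h_{\alpha j})$, taken over the selected rows. Its leading part is

$$\pm\det\{(K_jy)^\alpha\}\prod_j\bar h_j,$$

which is a nonzero polynomial because the determinant does not vanish at $y^0$. The rows of the adjugate of $(h_{\alpha j})$ give the coefficients of the $D_i$. $\square$

## 4 The variance recursion modulo primes

Call a finite family of numbers or matrices *dissociated* if all its subset sums are different. This section establishes the following.

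**Proposition 1** *Assume (C1)–(C3). There is a $\kappa_1>0$ such that the following holds for all large $n$. For every $W\subseteq\{1,\dots,n\}$ with $n\in W$ and $|W|\le6d$, there is a set $\mathcal S$ of at least $e^{\kappa_1n}$ configurations, all equal to $1$ on $W$, for which the numbers $K_i(n,n)$, $i\in\mathcal S$, are dissociated.*

### 4.1 Transfer matrices

Equip $\mathbb R^d\times\mathbb R^d$ with the symplectic form $\omega(x,x')=x_1^\top x_2'-x_2^\top x_1'$. It is preserved by

$$E=\begin{pmatrix}A&QA^{-\top}\\0&A^{-\top}\end{pmatrix},\qquad T(\theta)=\begin{pmatrix}I&0\\\theta cc^\top&I\end{pmatrix}.$$

With $v=(0,c)$ we have $T(\theta)x=x+\theta\,\omega(x,v)v$. For precisions $\theta_1,\dots,\theta_n$ define

$$\begin{pmatrix}U_{t+1}\\V_{t+1}\end{pmatrix}=ET(\theta_t)\cdots ET(\theta_1)\begin{pmatrix}P_1\\I\end{pmatrix},\qquad \Delta_t=(\det A)^t\det V_{t+1}. \tag{3}$$

In terms of $P=UV^{-1}$, the matrix $T(\theta)$ acts as $P\mapsto P(I+\theta cc^\top P)^{-1}$, and $E$ acts as $P\mapsto APA^\top+Q$. These are the two steps of the Kalman variance recursion. For positive precisions, $P_t=U_tV_t^{-1}$ is thus the predictive covariance of the state, and $\Delta_t/\Delta_{t-1}=1+\theta_tc^\top P_tc$. It follows that

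$$\Delta_t=\det\{I+C_t\operatorname{diag}(\theta_1,\dots,\theta_t)\}, \tag{4}$$

where $C_t$ is the leading $t\times t$ block of $C$. Being a polynomial identity, (4) holds for all real precisions. When $\theta_t=1/r(i_t)$ for all $t$, we also have

$$K_i(n,n)=\frac{\Delta_{n-1}}{r(i_n)\,\Delta_n}. \tag{5}$$

**Lemma 3** *Assume (C1)–(C3).*

*(a) For $M=ET(1/r_1)$ there is an $h\ge1$ with $\omega(M^hv,v)\ne0$.*

*(b) For all large $n$ and every $i$, there is a $t<n$ with $K_i(t,n)\ne0$.*

*Proof.* If (a) fails, induction gives $M^hv=E^hv$ for all $h\ge0$, and so the rational function $\omega\{(zI-E)^{-1}v,v\}$ vanishes. For $|z|=1$, away from its poles, it equals

$$c^\top(zI-A)^{-1}Q(zA^\top-I)^{-1}c=-\bar z\,\bigl\|Q^{1/2}(\bar zI-A^\top)^{-1}c\bigr\|^2.$$

Hence $Q(zI-A^\top)^{-1}c$ vanishes identically, contrary to (C3).

For (b), let $\Pi_t$ be the covariance of $X_t$ and put $g_t=A^{-t}\Pi_tc$, so that $C(t,n)=c^\top A^ng_t$ for $t\le n$. The vector $g_t$ is a fixed linear image of $A^{-t}\otimes(\Pi_t,1)$, which evolves by a fixed linear map. By the Cayley–Hamilton theorem, $g_n$ is a linear combination of its predecessors when $n$ is large.

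If $C(t,n)=0$ for all $t<n$, it follows that $C(n,n)=0$. But (C3) gives $C(n,n)\ge\sum_{l\le n-2}c^\top A^lQ(A^\top)^lc>0$ for large $n$. Thus the last row of $\Sigma_i$ has a nonzero off-diagonal entry, and so has the last row of $K_i$. $\square$

### 4.2 Imitating an arbitrary precision

We use the following case of the main theorem of Salehi Golsefidy and Varjú (2012), with expansion expressed as a spectral gap.

> Let $G\subseteq GL_D(\mathbb Z[1/q])$ be generated by a finite set $\mathcal G$, and suppose that the identity component of its Zariski closure is perfect. Then there is an $\epsilon>0$ such that, for every sufficiently large prime $p$ and every function $\phi$ with sum zero on the image of $G$ modulo $p$,
> $$\max_{g\in\mathcal G}\|g\phi-\phi\|_2\ge\epsilon\|\phi\|_2 .$$
> Here $g\phi$ denotes the left translate of $\phi$.

Let $F$ be a number field, and let $\mathcal O$ be its ring of integers with $1/q$ adjoined for some positive integer $q$.

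**Lemma 4** *Let $M$ be a symplectic matrix over $\mathcal O$, let $v\in\mathcal O^{2d}$, and suppose that $\omega(M^hv,v)\ne0$ for some $h\ge1$. Let $Tx=x+\theta\,\omega(x,v)v$ with $0\ne\theta\in\mathcal O$, and put $T_l=M^{-l}TM^l$. There is a constant $L$ such that the following holds for every sufficiently large prime $p$ and every interval of at least $L\log p$ integers. Each integer power of each $T_t$ is congruent modulo $p$ to a product of distinct $T_l$ with $l$ in the interval, arranged in decreasing order of $l$.*

*Proof.* Choosing an integral basis of $F$, we regard all matrices as elements of $GL_D(\mathbb Z[1/q])$, where $D=2d[F:\mathbb Q]$. We have $T_l=I+N_l$, where $N_lx=\theta\,\omega(x,v_l)v_l$, $v_l=M^{-l}v$ and $N_l^2=0$. Put $b=\max(D^2,2h)$ and $G=\langle T_0,\dots,T_{b-1}\rangle$.

First we show that the image $H$ of $G$ modulo $p$ is normalized by $M$. Let $H_l$ be generated by $T_0,\dots,T_{l-1}$ modulo $p$. If $T_l\notin H_l$, its $p$ powers lie in different cosets, so $|H_{l+1}|\ge p|H_l|$. Since $|GL_D(\mathbb F_p)|<p^{D^2}$, we must have $H_{l+1}=H_l$ for some $l<D^2$. Then $M^{-1}H_lM\subseteq H_{l+1}=H_l$. So $H_l$ is normalized by $M$, contains every $T_t$, and equals $H$.

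Next we check the hypothesis of the expansion theorem. The Zariski closure of $G$ is generated by the one-parameter groups $I+\mathbb CN_l$, $0\le l<b$, and is therefore connected. Let $\mathfrak g$ be its Lie algebra. For each such $l$, one of $l'=l\pm h$ lies in the same range, and

$$N_lN_{l'}N_l=\zeta N_l,\qquad \zeta=-\theta^2\omega(v_l,v_{l'})^2\ne0.$$

Thus $[[N_l,N_{l'}],aN_l]=2a\zeta N_l$ for $a\in F$. By induction, all of $\zeta N_l,\zeta^2N_l,\dots$ belong to $[\mathfrak g,\mathfrak g]$. As $\zeta$ is a nonzero algebraic number, $1$ is a rational combination of its positive powers. Hence $N_l\in[\mathfrak g,\mathfrak g]$, each of the one-parameter groups lies in the commutator subgroup, and the closure is perfect.

Now let $\phi_0$ be a function on $H$ with sum zero and norm one, and put $\phi_{l+1}=(\phi_l+T_l\phi_l)/2$. The parallelogram law gives

$$\|\phi_l\|^2-\|\phi_{l+1}\|^2=\|\phi_l-\phi_{l+1}\|^2=\tfrac14\|T_l\phi_l-\phi_l\|^2.$$

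Write $\|\phi_b\|^2=1-\eta^2$ with $\eta\ge0$. Each of the $b$ steps has length at most $\eta$, so $\|T_l\phi_0-\phi_0\|\le2b\eta$ for all $l<b$. The expansion theorem forces $\eta\ge\epsilon/(2b)$. These $b$ averaging steps therefore contract functions with sum zero by a factor less than one that does not depend on $p$. Conjugation by $M$ is an automorphism of $H$, so the same is true of any $b$ consecutive steps.

Finally, include each $T_l$ of the interval independently with probability one half. If $L$ is large enough, the distribution of the ordered product is at $\ell^2$-distance less than $p^{-D^2}<1/|H|$ from the uniform distribution. Every element of $H$ then has positive probability. $\square$

### 4.3 Proof of Proposition 1

*Reduction to algebraic parameters.* The rational polynomials vanishing at $(A,Q,P_1,c,r)$ form a finitely generated ideal. Positive semidefiniteness and the conditions on these parameters in (C1)–(C3) are semialgebraic over $\mathbb Q$, since (C3) need only be tested for $l<d$. By the Tarski–Seidenberg principle, there are real algebraic parameters which satisfy these conditions and annihilate the ideal.

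An integer relation between entries of the $K_i$ becomes a member of the ideal when the positive denominators are cleared. It therefore persists at the new parameters. So a family that is dissociated at the new parameters is dissociated at the old ones.

We may thus assume that all parameters lie in a number field $F\subset\mathbb R$ not depending on $n$. Choose $q$ so that $\mathcal O$ contains the parameters, the entries of $A^{-1}$ and the numbers $1/r_a$.

*One observation with variable precision.* Put $M=ET(1/r_1)$, $\theta=1/r_2-1/r_1$ and $T=T(\theta)$. Lemma 4 applies by Lemma 3(a). If the precision at each time $t<n$ is $1/r_1+x_t\theta$ with $x_t$ an integer, the transfer matrix for the first $n-1$ steps is

$$M^{n-1}T_{n-2}^{x_{n-1}}\cdots T_0^{x_1}. \tag{6}$$

We always use precision $1/r_1$ at time $n$, so (6) determines both $\Delta_{n-1}$ and $\Delta_n$. Configurations with values in $\{1,2\}$ correspond to $x_t\in\{0,1\}$.

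Let $K$ belong to the configuration $(1,\dots,1)$, and use Lemma 3(b) to choose $t<n$ with $K(t,n)\ne0$. Set $x_t=x$ and let the other exponents be zero. By (4),

$$\Delta_n=\alpha+\beta x,\qquad\Delta_{n-1}=\alpha'+\beta'x,$$

with coefficients in $\mathcal O$. Differentiating (4) shows that $\beta$ is $\theta\alpha$ times the posterior variance of $Z_t$ in that configuration. This variance is positive, because $K(t,n)\ne0$ implies $C(t,t)>0$ and the observation noise is nonsingular. Hence $\beta\ne0$. The derivative of $K(n,n)$ with respect to the noise variance at time $t$ is $-K(t,n)^2\ne0$. By (5), $\Delta_{n-1}/\Delta_n$ is not constant in $x$, so $\alpha'\beta-\alpha\beta'\ne0$.

Formula (3) shows that these two nonzero numbers, and the positive number $\Delta_n$ belonging to any configuration, have denominators $q^{O(n)}$ and conjugates of size $e^{O(n)}$. Taking norms, we see that each is divisible by only $O(n)$ prime ideals of $\mathcal O$.

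*A pole at each prime.* The complement of $W$ contains an interval of at least $n/(7d)$ time points when $n$ is large. Hence there is a $\kappa_0>0$ such that Lemma 4 applies to this interval for all sufficiently large primes $p\le e^{\kappa_0n}$.

Consider the prime ideals $\mathfrak p$ of $\mathcal O$ whose residue field is $\mathbb F_p$ for such a $p$, and discard those dividing $\beta(\alpha'\beta-\alpha\beta')$. The number of prime ideals of degree one and norm at most $B$ is asymptotic to $B/\log B$ (Landau 1903). So at least a constant times $e^{\kappa_0n}/n$ remain.

For each remaining $\mathfrak p$, choose an integer $x$ with $\alpha+\beta x\equiv0\pmod{\mathfrak p}$. Then $\alpha'+\beta'x\not\equiv0$. Lemma 4 gives a configuration $i$, equal to $1$ outside the interval, whose matrix (6) is congruent to $M^{n-1}T_{t-1}^x$ modulo $p$. For this configuration $\mathfrak p$ divides $\Delta_n$ but not $\Delta_{n-1}$. By (5), $K_i(n,n)$ has a *pole* at $\mathfrak p$, meaning that its valuation there is negative.

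*Selection.* Repeatedly choose a remaining $\mathfrak p$ that is not a pole of any number selected so far, and select the corresponding $K_i(n,n)$. Each number has $O(n)$ poles, so this continues for at least a constant times $e^{\kappa_0n}/n^2$ steps. In a nontrivial combination with coefficients $0,\pm1$, the last term involved has a pole which no earlier term has. The combination is therefore nonzero, and the proposition holds with $\kappa_1=\kappa_0/2$. $\square$

## 5 The cost of incorporating evidence

### 5.1 The likelihood

The functions $\exp(-y^\top Hy/2)$, for distinct symmetric matrices $H$, are linearly independent over $\mathbb R[y]$. This is seen by comparing their growth along a generic line through the origin.

Take $\mathcal S$ from Proposition 1 with $W=\{n\}$. Lemma 2, applied to all configurations with $h_j=1$, gives $D_if=\chi f_i$. For $J\subseteq\mathcal S$, the product $\prod_{i\in J}D_if$ is a nonzero polynomial times the exponential with $H=\sum_{i\in J}K_i$. These matrices are distinct, so (2) holds with $N=|\mathcal S|$ and $k=(m-1)n$.

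Choose $\delta\in(0,1)$ with $(em/\delta)^\delta\le e^{\kappa_1/3}$. For $\rho\le\delta n$ we have

$$\binom{k+\rho}{\rho}\le\binom{mn}{\rho}\le(em/\delta)^{\delta n}\le e^{\kappa_1n/3}.$$

Either $s>N$, or the logarithm in (2) is $O(n)$ because $N\le m^n$. In both cases $s\ge e^{\kappa_1n/2}$ for large $n$. This proves Theorem 1 for $f$.

The two posterior quantities are ratios of mixtures, and the denominator prevents a direct use of Lemma 2. We shall expand them around the configuration $*=(m,\dots,m)$, in such a way that a large dissociated family appears in the first-order term.

### 5.2 The concentration graph

Join distinct time points $t,u$ when $K_*(t,u)\ne0$, and let $\mathcal C$ be the connected component containing $n$. By Lemma 3(b) it has at least two vertices. The matrix $K_*$ is block diagonal with respect to $\mathcal C$ and its complement, and hence so is every $\Sigma_i$. In particular, $K_i(n,n)$ depends only on the restriction of $i$ to $\mathcal C$.

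**Lemma 5** *There is a connected set $W\subseteq\mathcal C$, with $n\in W$ and $|W|\le6d$, such that every vertex of $\mathcal C$ has a neighbour in $W$.*

*Proof.* Run the Kalman filter for $*$, with innovation variances $\sigma_t^2$ and gains $k_t=P_tc/\sigma_t^2$. Put $\Phi_1=I$ and $\Phi_{t+1}=A(I-k_tc^\top)\Phi_t$. These matrices are invertible, since $1-c^\top k_t=r_m/\sigma_t^2>0$.

Let $L_{lt}$ be the coefficient of $Y_t$ in the innovation at time $l$. For $t<l$ it equals $-c^\top\Phi_l\,g_t$, where $g_t=\Phi_{t+1}^{-1}Ak_t$. Hence there are vectors $g_u'\in\mathbb R^d$ with

$$K_*(t,u)=\sum_{l\ge u}L_{lt}L_{lu}/\sigma_l^2=g_t^\top g'_u\qquad(t<u).$$

Mark each $t$ for which $g_t$ is outside the span of its predecessors, and each $u$ for which $g'_u$ is outside the span of its successors. At most $2d$ vertices are marked. A vertex with a later neighbour has a later marked neighbour, and likewise for earlier neighbours.

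Start with $n$ and the marked vertices in $\mathcal C$. Every vertex of $\mathcal C$ has a neighbour in this set, which has at most $2d$ components. If it has several, a shortest path between two different components has at most two interior vertices: otherwise a neighbour in the set of the second interior vertex would give a shorter path. Adding such paths makes the set connected, with at most $2d+1+2(2d-1)\le6d$ vertices. $\square$

### 5.3 Weights of configurations

Let $\mathcal T$ be the set of configurations equal to $1$ on $W$ and to $m$ outside $\mathcal C$.

**Lemma 6** *There is a linear functional $\lambda$ on symmetric matrices such that $\lambda(K_i-K_*)\ge1$ for all $i\ne*$, with equality for $i\in\mathcal T$.*

*Proof.* Let $e_u$ be the $u$th unit vector. Let $\tau_u(i)$ be the variance of $Z_u$ given the configuration $i$ and all observations except $Y_u$, so that $K_i(u,u)=1/\{r(i_u)+\tau_u(i)\}$. Define

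$$\begin{aligned}
\alpha_u(i)&=\{r(i_u)-r_1\}K_i(u,u),\\
\beta_u(i)&=\{r_m-r(i_u)\}K_i(u,u),\\
\gamma_u(i)&=\alpha_u(i)\{\tau_u(*)-\tau_u(i)\}.
\end{aligned}$$

Each is an affine function of $K_i$ with coefficients not depending on $i$. For the first two, take the $u$th coordinate of

$$\{r(i_u)-r_a\}K_ie_u=e_u-K_i(C+r_aI)e_u \tag{7}$$

with $a=1$ and $a=m$. For the third, take the inner product of (7), for $a=1$, with the fixed vector $\tau_u(*)e_u-Ce_u$, and use $e_u^\top CK_ie_u=\tau_u(i)K_i(u,u)$.

Under $*$, the best linear predictor of $Z_u$ from the other observations has coefficients $-K_*(u,t)/K_*(u,u)$. Using the same predictor under $i$ gives

$$\tau_u(*)-\tau_u(i)\ge\sum_{t\ne u}\{r_m-r(i_t)\}\frac{K_*(u,t)^2}{K_*(u,u)^2}.$$

So $\gamma_u(i)\ge0$. If $\gamma_u(i)=0$ and $i_u\ne1$, then $i_t=m$ at every neighbour $t$ of $u$.

The nonnegative function

$$\nu(i)=\sum_{u\in W}\gamma_u(i)+\sum_{u\notin\mathcal C}\beta_u(i)$$

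vanishes on $\mathcal T\cup\{*\}$, and it has no other zeros. Indeed, $\nu(i)=0$ forces $i$ to equal $m$ outside $\mathcal C$. If also $i_u\ne1$ for one $u\in W$, then the same holds throughout the connected set $W$. Lemma 5 now forces $i$ to equal $m$ on all of $\mathcal C$.

For a sufficiently large constant $\Lambda$, the function $\Lambda\nu(i)+1-\alpha_n(i)/\alpha_n(*)$ is therefore $0$ at $*$, equal to $1$ on $\mathcal T$, and greater than $1$ elsewhere. It is affine in $K_i$, so it has the required form. $\square$

### 5.4 Posterior probabilities and means

Both remaining quantities in Theorem 1 have the form $R=\sum_ia_if_i/\sum_if_i$ with polynomials $a_i$. For the probability, $a_i$ is the indicator of $i_n=m$. For the mean, $a_i=y_n-r(i_n)(K_iy)_n$.

Take $\mathcal S$ from Proposition 1, with $W$ as in Lemma 5. Changing its members to equal $m$ outside $\mathcal C$ does not affect $K_i(n,n)$, so we may assume $\mathcal S\subseteq\mathcal T$. For the probability, $a_i\ne a_*$ throughout $\mathcal S$. For the mean, $a_i=a_*$ implies $r_1K_i(n,n)=r_mK_*(n,n)$. This holds for at most one member of $\mathcal S$, which we remove.

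Consider the ring of finite sums of terms $h(y)\exp(-y^\top Hy/2)$ with $h$ a polynomial, and give such a term the *weight* $\lambda(H)$. Weights add under multiplication and are preserved by operators. By Lemma 6, the function $\psi_i=f_i/f_*$ has weight at least $1$ for $i\ne*$, and exactly $1$ for $i\in\mathcal S$. We have

$$R-a_*=\frac{G}{1+\Psi},\qquad G=\sum_{i\ne*}(a_i-a_*)\psi_i,\qquad\Psi=\sum_{i\ne*}\psi_i.$$

Apply Lemma 2 to those polynomials $a_j-a_*$ that are nonzero, and conjugate the resulting operators by multiplication with $f_*$. This preserves their order and keeps their coefficients polynomial. We obtain operators $D_i$ of order at most $k=(m-1)n$ with $D_iG=\chi\psi_i$ for $i\in\mathcal S$.

By the quotient rule and induction on $|\alpha|$, the function $(1+\Psi)^{|\alpha|+1}\partial^\alpha(R-a_*)$ lies in the ring and differs from $\partial^\alpha G$ by terms of weight at least $2$. Consequently

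$$(1+\Psi)^{k+1}D_i(R-a_*)=\chi\psi_i+\text{terms of weight at least }2. \tag{8}$$

Suppose that $\sum_{J\subseteq\mathcal S}h_J\prod_{i\in J}D_i(R-a_*)=0$ for polynomials $h_J$, not all zero. Let $l$ be the least size of a set $J$ with $h_J\ne0$. Multiply by $(1+\Psi)^{(k+1)|\mathcal S|}$ and collect the terms of weight $l$. By (8),

$$\chi^l\sum_{|J|=l}h_J\prod_{i\in J}\psi_i=0.$$

This is impossible, since the matrices $\sum_{i\in J}K_i-lK_*$ are distinct. Lemma 1 thus applies with $N\ge e^{\kappa_1n}-1$, and the estimate in Subsection 5.1 completes the proof of Theorem 1. $\square$

## 6 Switching in the state equation

Level shifts and manoeuvres are described by letting the switch act on a shock to the state. Replace (1) by

$$X_t=X_t^-+b\sqrt{r(I_t)}\,\eta_t,\qquad X_{t+1}^-=AX_t+\varepsilon_t,\qquad Y_t=c^\top X_t+\sigma\eta_t', \tag{9}$$

where $b\in\mathbb R^d$, $X_1^-\sim\mathcal N_d(0,P_1)$, and the $\eta_t'$ are further independent standard Gaussian variables.

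**Theorem 2** *In the model (9), suppose that $m\ge2$, $0\le r_1<\dots<r_m$, all configurations have positive probability, $A$ is invertible, $\sigma>0$ and $c^\top b\ne0$. Then the conclusion of Theorem 1 holds for the likelihood, with constants depending also on $b$ and $\sigma$.*

*Proof.* Now $\Sigma_i=\Sigma^0+B\operatorname{diag}\{r(i_t)\}B^\top$, where $\Sigma^0$ is positive definite and $B$ is triangular with diagonal entries $c^\top b$. In the coordinates $B^{-1}y$ this has the form used in Lemma 2, so that lemma remains valid. By Subsection 5.1, it suffices to find exponentially many dissociated matrices $K_i$. As in Subsection 4.3, we may take the parameters to be algebraic, and we choose $\mathcal O$ to contain them, $1/\sigma$ and the entries of $A^{-1}$.

Put $v=(b,0)$ and $\tilde T(r)x=x-r\,\omega(x,v)v$. This matrix acts as $P\mapsto P+rbb^\top$. One time step has transfer matrix $\tilde E\tilde T\{r(i_t)\}$, where $\tilde E=ET(\sigma^{-2})$. With these matrices in (3), we have $\det\Sigma_i=\sigma^{2n}\Delta_n$.

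We claim that Lemma 4 applies to $M=\tilde E\tilde T(r_1)$ and $\tilde T(r_2-r_1)$. If not, then as in Lemma 3 the vector $x=(zI-\tilde E)^{-1}v$ satisfies $b^\top x_2=0$ identically in $z$. For $|z|=1$ its defining equations are

$$(zI-A)x_1=b+zQx_2,\qquad(\bar zI-A^\top)x_2=-\bar z\sigma^{-2}cc^\top x_1.$$

Multiplying the first by $\bar x_2^\top$ and using the second gives $\sigma^{-2}|c^\top x_1|^2+\bar x_2^\top Qx_2=0$. Thus $Qx_2=0$ and $c^\top(zI-A)^{-1}b=c^\top x_1=0$ for infinitely many $z$. This contradicts $c^\top b\ne0$.

Give the first shock variance $r_1+x(r_2-r_1)$, where $x$ is now a scalar, and give all other shocks variance $r_1$. The determinant of the covariance matrix is affine in $x$ with nonzero slope. It therefore has a root modulo every prime ideal of degree one, apart from the $O(n)$ that divide the slope. For such an ideal $\mathfrak p$, with norm sufficiently large and at most $e^{\kappa_0n}$ for a suitable $\kappa_0>0$, Lemma 4 gives a configuration with $\det\Sigma_i\equiv0\pmod{\mathfrak p}$.

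Some entry of $K_i$ then has a pole at $\mathfrak p$. Since $\Sigma_i$ has entries in $\mathcal O$, all poles of $K_i$ are among the $O(n)$ prime divisors of $\det\Sigma_i$. The selection argument of Subsection 4.3 gives the required family. $\square$

## 7 Scope of the results

**Example 1** Let the signal be an autoregression of any order $d\ge1$, with nonzero last coefficient, positive innovation variance and any centred Gaussian initial state. Its companion form satisfies (C2) and (C3), whether or not the process is stable. If it is observed with independent contaminated Gaussian noise, Theorem 1 applies. The random walk mentioned in the introduction is the case $A=Q=P_1=c=1$ and $(r_1,r_2)=(1,2)$. $\square$

**Example 2** Neither invertibility nor positivity of the variances can simply be omitted from Theorem 1. Let $d=c=1$, let $P_1,Q>0$, and let the switches be independent. If $A=0$, the likelihood factorizes and takes $O(n)$ operations. If $A\ne0$ but $m=2$ and $r_1=0$, each observation with $I_t=1$ reveals the state. Configurations with the same most recent exact observation can then be merged, and $O(n^2)$ operations suffice. A deterministic relationship can thus reduce the exact cost from exponential to polynomial, although every $r_1\in(0,r_2)$ leaves it exponential. $\square$

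The proof does not identify the best exponent $\kappa$, and we do not know whether it can be taken arbitrarily close to $\log m$. The theorems concern exact functions of real data. They give no lower bound for computation to a prescribed accuracy, and no separation of Boolean complexity classes.

## References

Ackerson, G. A. and Fu, K. S. (1970). On state estimation in switching environments. *IEEE Transactions on Automatic Control*, **15**, 10–17.

Agrawal, V. and Dellaert, F. (2026). Variable elimination in hybrid factor graphs for discrete-continuous inference & estimation. arXiv:2601.00545.

Blom, H. A. P. and Bar-Shalom, Y. (1988). The interacting multiple model algorithm for systems with Markovian switching coefficients. *IEEE Transactions on Automatic Control*, **33**, 780–3.

Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization*, **31**, 942–59.

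Bourgain, J., Gamburd, A., and Sarnak, P. (2010). Affine linear sieve, expanders, and sum-product. *Inventiones Mathematicae*, **179**, 559–644.

Filom, K., Kording, K. P., and Farhoodi, R. (2020). PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.

Harrison, P. J. and Stevens, C. F. (1976). Bayesian forecasting (with discussion). *Journal of the Royal Statistical Society, Series B*, **38**, 205–47.

Hazewinkel, M., Marcus, S. I., and Sussmann, H. J. (1983). Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters*, **3**, 331–40.

Jia, Y. and Wolf, M. M. (2022). Hay from the haystack: explicit examples of exponential quantum circuit complexity. arXiv:2205.06977.

Landau, E. (1903). Neuer Beweis des Primzahlsatzes und Beweis des Primidealsatzes. *Mathematische Annalen*, **56**, 645–70.

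Lauritzen, S. L. (1992). Propagation of probabilities, means and variances in mixed graphical association models. *Journal of the American Statistical Association*, **87**, 1098–108.

Lauritzen, S. L. and Jensen, F. (1999). Stable local computation with conditional Gaussian distributions. Research Report R-99-2014, Aalborg University. Published in *Statistics and Computing*, **11** (2001), 191–203.

Lerner, U. and Parr, R. (2001). Inference in hybrid networks: theoretical limits and practical algorithms. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, pp. 310–18.

Ostrowski, A. (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, **8**, 241–98.

Salehi Golsefidy, A. and Varjú, P. P. (2012). Expansion in perfect groups. *Geometric and Functional Analysis*, **22**, 1832–91.

Shoup, V. and Smolensky, R. (1997). Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, **6**, 301–11.

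Strassen, V. (1974). Polynomials with rational coefficients which are hard to compute. *SIAM Journal on Computing*, **3**, 128–49.
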